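# How Much Fixed-Rollout pass@$k$ Evaluations Leave Undetermined

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation with $n$ rollouts per task confines pass@$k$, for $k>n$, to an interval. That interval is known to have positive width at every interior count law, and its largest possible width is also known. We determine its width at the population being evaluated. At every interior count law, the width equals the largest compatible share of unsolvable tasks times the distribution function of a sum of $n+1$ independent geometric variables.

If task difficulty has a power-law left tail with exponent $\alpha$, the two endpoints, divided by the true failure probability, converge to explicit Bessel series. This needs no density and no assumption away from zero. We then treat $N$ sampled tasks. Under a density condition, the best distribution-free confidence interval has the same limiting endpoints at an explicit effective depth $d$. When $\log N=o(n)$, this depth satisfies $d^2\sim n\log(N/n^\alpha)$, and it reaches $n$ only at about $4^n$ tasks. One projection interval attains both endpoints for every $\alpha$ without using a tail model.

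## 1 Introduction

The chance that a language model solves a task within $k$ attempts is often forecast at budgets far above those sampled. Brown et al. (2024) describe these curves by power laws. Schaeffer et al. (2025) trace that behavior to tasks with very small success probabilities. Kazdan et al. (2025) forecast the curves with a Beta–Binomial model.

Two recent papers limit what can be said without such a model. Singh and Singh (2026) prove that $n$ rollouts identify pass@$k$ for $k\le n$, and that every interior count law leaves an interval of positive width for each $k>n$. Zhang, Wen and Chen (2026) find the largest width over all populations. They also determine the worst-case estimation error from $N$ tasks, up to constants in the exponent.

Neither result says how uncertain a given scaling curve is. The first is qualitative, and the widths computed alongside it vary over dozens of orders of magnitude. The second concerns absolute error at a least favorable population. Once $k$ is comparable to $\min\{n^2,n\log N\}$, that error stays above a constant, while a power-law failure probability tends to zero. We study the interval at the population that generated the data, on the scale of its own failure probability.

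**Contributions.**

1. We replace the positive-width theorem by an exact formula, valid for every interior count law and every $k$ (Theorem 1). It yields a horizon, computable from the count law, that locates the loss of identification up to absolute constants.
2. For every mixing law with $F([0,x])\sim Cx^\alpha$, we find both endpoints asymptotically, with exact constants and uniformly in $k$ (Theorem 2). Apart from $\alpha$, the mixing law affects the relative endpoints only through its horizon.
3. We construct the finite-sample projection that Singh and Singh leave as an extension. Under a density condition, no honest confidence interval improves on either of its endpoints at a power-law population, even by a constant factor (Theorem 3).

## 2 Setting and closest work

Tasks have independent success probabilities $p_1,\dots,p_N$ drawn from a law $F$ on $[0,1]$. We observe counts $X_i\mid p_i\sim\mathrm{Bin}(n,p_i)$. The count law and the failure curve are

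$$
q_c(F)=\int \mathsf B_{n,c}\,dF,\qquad \mathsf B_{n,c}(p)=\binom nc p^c(1-p)^{n-c},\qquad R_F(k)=\int(1-p)^k\,dF,
$$

and pass@$k$ equals $1-R_F(k)$. The identified interval is

$$
[L_k,U_k]=\{R_G(k):q(G)=q(F)\}.
$$

The count law is equivalent to the first $n$ moments of $F$. We call it *interior* if those moments lie in the interior of the moment space. This holds whenever $F$ has infinite support.

**Tail conditions.** Let $f$ be the density of the absolutely continuous part of $F$. For constants $\alpha,C>0$, we use three conditions.

- **(T)** $F([0,x])\sim Cx^\alpha$ as $x\downarrow0$.
- **(D)** $f(p)\sim C\alpha p^{\alpha-1}$ as $p\downarrow0$.
- **(P)** For some $K>0$, $f(p)\ge K^{-1}p^{\alpha-1}(1-p)^K$ on $(0,1)$.

Condition (T) is the tail convention of Singh and Singh. It gives $R_F(k)\sim C\Gamma(\alpha+1)k^{-\alpha}$. Every Beta law satisfies all three conditions. They describe only the population at which an interval is assessed. The competing laws $G$ are always unrestricted.

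**Relation to earlier work.** Zhang et al. (2026) show that the supremum of $U_k-L_k$ over count laws is twice the error of best degree-$n$ approximation to $(1-p)^k$. They bound the minimax absolute error above and below by constant multiples of $\exp(-c\min\{n^2,n\log N\}/k)$, with different values of $c$. The logarithmic gain from additional tasks has precedents in unseen-species prediction (Orlitsky et al., 2016; Polyanskiy and Wu, 2019). It also appears in the estimation of Binomial mixing laws (Vinayak et al., 2019; Lee and Kennedy, 2026). We use the pairing of polynomial scores with moment matching that is common to these papers. Projecting a confidence region onto a functional is also an established idea (Donoho, 1988; Ignatiadis and Wager, 2022).

On the analytic side, extremality of principal representations is the Markov–Krein theorem (Karlin and Studden, 1966), and Singh and Singh use it to compute endpoints. Theorem 1 is a short deduction from that theory. Its case $k=n+1$ is the range of the next moment, studied by Skibinsky (1967). Its product form parallels the passage-time law of a birth–death process (Karlin and McGregor, 1959).

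Bessel limits for orthogonal polynomials at an endpoint are known as hard-edge universality (Lubinsky, 2008). Eichinger, Lukić and Woracek (2024) show that regular variation of the measure suffices for such a limit of the Christoffel–Darboux kernel. Theorem 2 is a counterpart for identified intervals, proved here directly from Theorem 1. The limiting extremal problem was solved by Carneiro and Littmann (2014), and we use their solution.

## 3 The width of the identified interval

Let $n\ge1$. An interior count law has two principal representations $F^+$ and $F^-$ (Karlin and Studden, 1966, Chapter II). Both are mixing laws with that count law. Their atoms together form a sequence

$$
0=\xi_0<\xi_1<\dots<\xi_n<\xi_{n+1}=1,
$$

with $F^+$ on the even indices and $F^-$ on the odd indices. Define

$$
\rho=F^+(\{0\}),\qquad H=\sum_{j=1}^{n+1}\frac1{\xi_j}.
$$

We call $H$ the *horizon* of the count law.

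**Theorem 1 (Width law).** *Fix an interior count law. Let $T$ be the sum of $n+1$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\xi_1,\dots,\xi_{n+1}$. For every integer $k\ge0$,*

$$
U_k-L_k=\rho\,\Pr(T\le k). \tag{1}
$$

*The number $\rho$ is the largest mass that a compatible mixing law can place at zero. Moreover, $\mathbb ET=H$ and*

$$
1-2e^{-k/(2H)}\ \le\ \frac{U_k-L_k}{\rho}\ \le\ \frac{ek}{H}. \tag{2}
$$

The variable $T$ takes exactly the values $n+1,n+2,\dots$. Thus (1) recovers identification for $k\le n$ and positive width for $k>n$, and it shows that the width then increases strictly. Since $U_k\ge\rho$, it also gives $(U_k-L_k)/U_k\le ek/H$.

**Proof sketch.** The laws $F^\pm$ attain the endpoints for all $k$ at once. The Stieltjes transform of $F^+-F^-$ has $n+2$ simple poles and vanishes to order $n+2$ at infinity, so its numerator is constant. The resulting product is the generating function of the right side of (1). Appendix A gives the proof.

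### 3.1 Power-law tails

Let $J_\nu$ be the Bessel function of the first kind. Put

$$
\rho_\alpha=4^\alpha\Gamma(\alpha+1)^2,\qquad \kappa=\frac1{4\alpha}+\frac1{4(\alpha+1)}.
$$

Define two measures on $[0,\infty)$ by sums over positive Bessel zeros:

$$
\sigma^-=\sum_{J_{\alpha-1}(s)=0}\frac{4\alpha s^{2\alpha-2}}{J_\alpha(s)^2}\,\delta_s,\qquad
\sigma^+=\rho_\alpha\delta_0+\sum_{J_\alpha(s)=0}\frac{4\alpha s^{2\alpha-2}}{J_{\alpha-1}(s)^2}\,\delta_s .
$$

For $\tau>0$, set

$$
\ell_\alpha(\tau)=\frac{\tau^\alpha}{\Gamma(\alpha+1)}\int e^{-\tau s^2}d\sigma^-,\qquad
u_\alpha(\tau)=\frac{\tau^\alpha}{\Gamma(\alpha+1)}\int e^{-\tau s^2}d\sigma^+ . \tag{3}
$$

Both functions tend to $1$ as $\tau\downarrow0$, and $\ell_\alpha<u_\alpha$ everywhere (Appendix B.5). As $\tau\to\infty$, we have $\ell_\alpha(\tau)\to0$ and $u_\alpha(\tau)\sim\Gamma(\alpha+1)(4\tau)^\alpha$.

**Theorem 2 (Universal endpoints).** *Let $F$ satisfy (T). Put $D=\sqrt{H/\kappa}$, where $H$ is the horizon of its depth-$n$ count law. As $n\to\infty$, uniformly in $k\ge1$,*

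$$
\frac{L_k}{R_F(k)}=\ell_\alpha\Big(\frac k{D^2}\Big)+o(1),\qquad
\frac{U_k}{R_F(k)}=(1+o(1))\,u_\alpha\Big(\frac k{D^2}\Big). \tag{4}
$$

*Also $\rho\sim C\rho_\alpha D^{-2\alpha}$. If (D) and (P) hold as well, then $D\sim n$.*

The law $F$ in (4) may be discrete or singular, and its support may have gaps.

**Proof sketch.** We rescale $F^\pm$ near zero, using (2) for compactness. By (1), the limits agree with a pure power law on all test functions of a certain bandwidth. The polynomials that certify extremality of $F^\pm$ converge to entire functions of that same bandwidth. Hence the limits solve the Bessel extremal problem. Appendix B proves this, and Appendix C.3 proves the final assertion.

## 4 Sharp inference from finitely many tasks

Fix $\delta\in(0,1/2)$. An interval is *honest* if it contains $R_G(k)$ with probability at least $1-\delta$ under every mixing law $G$. Let $\hat q$ be the empirical count law, and put $\beta_c=\log\{2(c+1)(c+2)/\delta\}$. Define

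$$
\widehat{\mathcal I}_k=\Big\{R_G(k):\ \big|\sqrt{q_c(G)}-\sqrt{\hat q_c}\big|\le\sqrt{\beta_c/N}\ \text{ for }c=0,\dots,n\Big\}. \tag{5}
$$

The constraints are linear in $G$, so each endpoint solves a linear program over measures. The tolerance for a small count does not grow with $n$, which is needed for the argument that gives the exact constant.

**Effective depth.** For $0\le t\le1$, let

$$
\Lambda(t)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t).
$$

When $N>n^\alpha$, define $d\in(0,n]$ by

$$
2n\Lambda(d/n)=Y,\qquad Y=\min\{\log(N/n^\alpha),\ n\log4\}. \tag{6}
$$

Under (T), $N/n^\alpha$ is the order of the expected number of tasks with no observed success. For real $\varepsilon$, write

$$
\mathcal J(\varepsilon)=R_F(k)\cdot\big[\ell_\alpha(k/d^2)-\varepsilon,\ (1+\varepsilon)u_\alpha(k/d^2)\big].
$$

This interval is empty if its endpoints are reversed.

**Theorem 3 (Optimal confidence endpoints).**

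*(a) For all $N$, $n$ and $F$, with probability at least $1-\delta$, $\widehat{\mathcal I}_k$ contains $[L_k,U_k]$ for every $k$.*

*Now fix $F$ satisfying (T), and fix $\varepsilon\in(0,1)$. Let $n\to\infty$, with $N/n^\alpha\to\infty$ and with any sequence $k\ge n$.*

*(b) For all large $n$, $\Pr_F\{\widehat{\mathcal I}_k\subseteq\mathcal J(\varepsilon)\}\ge1-\delta$.*

*(c) Suppose that (D) holds, and that either $\log N=o(n)$ or (P) holds. Then every honest interval contains $\mathcal J(-\varepsilon)$ with $F$-probability at least $1-2\delta-o(1)$.*

Under the conditions of (c), honest intervals of length $o_P(R_F(k))$ therefore exist if and only if

$$
k=o\big(n\min\{n,\log(N/n^\alpha)\}\big).
$$

For sufficiency, use (5) with $\delta$ decreasing slowly to zero. At and beyond this threshold, the theorem gives both optimal endpoints. Their limits do not depend on the confidence level.

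**Proof sketch.** On the ellipse $|p|+|1-p|=\cosh y$, a polynomial of degree $r$ grows by at most $e^{ry}$, while $\sum_c|\mathsf B_{n,c}(p)|=\cosh^ny$. Comparing the two gives the same exponent $n\Lambda(r/n)$ for the cost of estimating degree $r$ and for the visibility of perturbations above degree $r$. Localizing both arguments near zero replaces $N$ by $N/n^\alpha$. Appendix C gives the proof.

**Capped adaptive designs.** A design that uses at most $N$ tasks and at most $n$ rollouts per task can be simulated from the complete counts, as Zhang et al. (2026) observe. Part (c) allows randomized intervals, so it covers these designs too.

## 5 Calibration

**A published control.** Singh and Singh compute the identified interval for the uniform law at $n=64$ and $k=1000$. They report $[.000909,.00111]$, with relative width $(U_k-L_k)/L_k=.223$. Here $\alpha=1$ and $R_F(k)=1/1001$. The formula in Appendix B.5 gives $H=544+1088+1=1633$, so $k/D^2\approx.2296$. Using the first two positive zeros in each series gives $[\ell_1,u_1]\approx[.910,1.113]$, whose relative width is also $.223$.

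**A closed form.** For $\alpha=1/2$, Poisson summation gives

$$
\ell_{1/2}(\tau)=\sum_{j\in\mathbb Z}(-1)^je^{-j^2/\tau},\qquad u_{1/2}(\tau)=\sum_{j\in\mathbb Z}e^{-j^2/\tau}.
$$

**The role of easy tasks.** Singh and Singh find numerically that moving only the easy tasks can change the width greatly. For power-law populations, Theorem 2 reduces this effect asymptotically to a change in $D$.

For example, let $F$ be uniform on $[0,\theta]$ and let $n$ be even. Changing $\theta$ dilates $F^+$ and leaves $\rho$ unchanged, while $C=1/\theta$. Hence $D^2\sim n^2/\theta$. By Theorem 3, this gain disappears when $\log N=o(n)$: the optimal relative confidence endpoints are then the same for every $\theta$.

## 6 What to report

A population diagnostic should include $\rho$ and $H$. The first is the eventual width, and the second is the budget scale at which that width appears. Both come from the principal representations already used to compute the endpoints.

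For sampled tasks, the interval (5) can accompany a fitted forecast. Formula (6) indicates what a larger evaluation would add. With $N=n^\beta$ tasks and $\beta>\alpha$, the relevant budget scale is $d^2\sim(\beta-\alpha)n\log n$. The relation $d\sim n$ holds exactly when $\liminf n^{-1}\log N\ge\log4$.

## 7 Limitations

All results assume randomly drawn tasks and conditionally independent rollouts. Theorem 1 and Theorem 3(a) hold at every sample size. The other statements are limits at a fixed $F$, and we prove no convergence rate. Condition (T) excludes an atom at zero.

If (D) fails, or if (P) fails while $\log N$ is at least of order $n$, Theorem 3(b) still holds but we do not claim that it is sharp. We also do not address the constants in the worst-case bound of Zhang et al.

## 8 Conclusion

At every interior count law, the ambiguity in pass@$k$ follows an explicit waiting-time distribution. For power-law populations, it has a universal shape determined by the tail exponent. Under the density conditions above, finite sampling preserves that shape and replaces the rollout depth by the effective depth (6). A single distribution-free interval attains the resulting limit.

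## Appendix A. Proof of the width law

Put $e_j=2$ for $1\le j\le n$ and $e_{n+1}=1$. Define

$$
\Pi^+(p)=p\prod_{j\ge2\text{ even}}(1-p/\xi_j)^{e_j},\qquad
\Pi^-(p)=\prod_{j\text{ odd}}(1-p/\xi_j)^{e_j}. \tag{A1}
$$

Both polynomials have degree $n+1$ and are nonnegative on $[0,1]$. Their leading coefficients have signs $(-1)^n$ and $(-1)^{n+1}$, respectively.

Let $P^\pm$ be the Hermite interpolant of $(1-p)^k$ at the zeros of $\Pi^\pm$. It has degree at most $n$. The $(n+1)$st derivative of $(1-p)^k$ is zero or has sign $(-1)^{n+1}$. The interpolation remainder therefore gives $P^-\le(1-p)^k\le P^+$ on $[0,1]$. Integrating against any compatible law shows that $L_k=R_{F^-}(k)$ and $U_k=R_{F^+}(k)$. Letting $k\to\infty$ in $R_G(k)\le U_k$ shows that $\rho$ is the largest compatible mass at zero.

The rational function $\int(p+t)^{-1}d(F^+-F^-)$ has simple poles at $-\xi_0,\dots,-\xi_{n+1}$, with residue $\rho$ at zero. It is $O(t^{-n-2})$ at infinity, because the moments through order $n$ cancel. Hence

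$$
\int\frac{d(F^+-F^-)(p)}{p+t}=\frac\rho t\prod_{j=1}^{n+1}\frac{\xi_j}{\xi_j+t}. \tag{A2}
$$

The product equals $\mathbb E(1+t)^{-T}$ for $t>-\xi_1$. For $t>0$, expanding both sides gives

$$
\sum_{k\ge0}(U_k-L_k)(1+t)^{-k-1}=\rho\sum_{k\ge0}\Pr(T\le k)(1+t)^{-k-1}.
$$

Comparing coefficients proves (1).

The bounds (2) are trivial for $k=0$. For $k\ge1$, Markov's inequality with $t=1/k$ gives $\Pr(T\le k)\le e/(1+H/k)$. With $t=-1/(2H)$, we have $\prod_j(1+t/\xi_j)\ge1/2$, and so $\Pr(T>k)\le2(1+t)^k$. This proves (2). ∎

## Appendix B. Proof of the power-law limit

From here on, $K$ denotes a constant that may change between occurrences. It may depend on $F$ and other fixed quantities, but not on $n$, $N$ or $k$. Set $m=\lceil2\alpha\rceil+3$. The *spectrum* of $\phi$ is the support of $y\mapsto\int\phi(s)e^{-iys}ds$.

### B.1 Rescaling and the limiting problem

Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,s])=s^{2\alpha}$. Write $\mathcal L\sigma(\tau)=\int e^{-\tau s^2}d\sigma$, so that $\mathcal L\mu(\tau)=\Gamma(\alpha+1)\tau^{-\alpha}$.

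For a mixing law $G$, let $G^{[h]}$ be $h^{2\alpha}/C$ times its image under $p\mapsto h\sqrt p$. Call a sequence of such measures *tame* if their masses on $[0,s]$ are uniformly at most $K(1+s)^K$. A tame sequence has a vaguely convergent subsequence.

By (T), $F([0,x])\le Kx^\alpha$, and $F^{[h]}\to\mu$ as $h\to\infty$. Suppose that $G^{[h]}$ is tame with limit $\sigma$, and that $k/h^2\to\tau\in(0,\infty)$. The bound $(1-s^2/h^2)^k\le e^{-ks^2/h^2}$ controls the tails, so

$$
\frac{h^{2\alpha}}CR_G(k)\to\mathcal L\sigma(\tau),\qquad
\frac{R_G(k)}{R_F(k)}\to\frac{\mathcal L\sigma(\tau)}{\mathcal L\mu(\tau)}. \tag{B1}
$$

Let $\mathcal E_a$ consist of the even entire functions of exponential type at most $2a$ that are real on $\mathbb R$ and $\mu$-integrable. Every such $\phi$ is polynomially bounded on $\mathbb R$. Indeed, $(\phi(s)-\phi(0))/s^2$ is a Lebesgue-integrable entire function of exponential type, and is therefore bounded.

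We use two published facts, both with Bessel order $\alpha-1>-1$.

- **Bessel quadrature** (Grozev and Rahman, 1995; Ben Ghanem and Frappier, 1998; see also Carneiro and Littmann, 2014). For $\phi\in\mathcal E_1$, $\int\phi\,d\sigma^\pm=\int\phi\,d\mu$.
- **One-sided Gaussian approximation** (Carneiro and Littmann, 2014). For each $\tau>0$, there are $\phi^\pm_\tau\in\mathcal E_1$ with $\phi^-_\tau\le e^{-\tau s^2}\le\phi^+_\tau$ on $\mathbb R$, such that $\phi_\tau^\pm=e^{-\tau s^2}$ on the support of $\sigma^\pm$.

Let $\mathcal K_a$ be the class of positive measures $\sigma$ on $[0,\infty)$, of polynomial growth, such that $\int\phi\,d\sigma=\int\phi\,d\mu$ for every even Schwartz function $\phi$ with spectrum in $(-2a,2a)$. For $a>0$, let $\sigma_a^\pm$ be $a^{-2\alpha}$ times the image of $\sigma^\pm$ under $s\mapsto s/a$. The weight of $\sigma^\pm$ at a large zero $s$ is $O(s^{2\alpha-1})$, so quadrature gives $\sigma_a^\pm\in\mathcal K_a$.

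**Lemma 1.** *Let $a>0$ and $\sigma\in\mathcal K_a$.*

*(i) If $\phi$ is even, entire of exponential type less than $2a$, and polynomially bounded on $\mathbb R$, then $\int e^{-ts^2}\phi\,d(\sigma-\mu)\to0$ as $t\downarrow0$.*

*(ii) $\mathcal L\sigma_a^-\le\mathcal L\sigma\le\mathcal L\sigma_a^+$.*

*Proof.* Multiply the Fourier transform of $e^{-ts^2}$ by a fixed smooth even cutoff that equals one near zero and has small support. This splits $e^{-ts^2}$ as $g_t+\tilde g_t$, where $g_t$ has small spectrum and $\tilde g_t\to0$ in Schwartz space.

The product $g_t\phi$ decreases rapidly and has type less than $2a$. By Bernstein's inequality and the Paley–Wiener theorem, it is a Schwartz function with spectrum in $(-2a,2a)$. Its integral against $\sigma-\mu$ is therefore zero. The integral of $\tilde g_t\phi$ tends to zero by polynomial growth. This proves (i).

For $0<b<a$, the functions $\phi^\pm_{\tau/b^2}(bs)$ bound $e^{-\tau s^2}$ from above and below. Applying (i) to them, and then quadrature, gives $\mathcal L\sigma_b^-(\tau)\le\mathcal L\sigma(\tau)\le\mathcal L\sigma_b^+(\tau)$. Let $b\uparrow a$. ∎

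### B.2 Compactness

Since $H\ge n+1$, we have $D\to\infty$. For $k\le H/(2e)$, (2) gives $U_k-R_F(k)\le\rho/2\le U_k/2$. Hence $U_k\le2R_F(k)\le K(k+1)^{-\alpha}$.

For $0<x\le1$, take $k=\lfloor\min\{1/(2x),H/(2e)\}\rfloor$. Then $(1-x)^k\ge1/2$, so

$$
F^\pm([0,x])\le2U_k\le K(x+1/H)^\alpha. \tag{B2}
$$

Thus the sequences $(F^\pm)^{[D]}$ are tame.

Put $s_j=D\sqrt{\xi_j}$. Then $\sum_{j\ge1}s_j^{-2}=\kappa$, and so $s_j^2\ge j/\kappa$. Starting from any subsequence, pass to a further one along which

$$
(F^\pm)^{[D]}\to\nu^\pm,\qquad \rho D^{2\alpha}/C\to\bar\rho,\qquad s_j\to\bar s_j\in(0,\infty]\quad(j\ge1).
$$

There are at most $1+\kappa s^2$ nodes in $[0,s]$. Hence $\nu^+$ and $\nu^-$ are purely atomic, and neither equals $\mu$.

Set

$$
\gamma=\kappa-\sum_j\bar s_j^{-2}\ge0,\qquad Q(w)=\prod_j(1+w^2/\bar s_j^2).
$$

Since $\sum_{j>i}s_j^{-4}\le\kappa^2/i$, the products $\prod_j(1+w^2/s_j^2)$ converge locally uniformly to $e^{\gamma w^2}Q(w)$. By convergence of Laplace transforms, $T/D^2$ converges in law to a variable $\bar T$. This variable is $\gamma$ plus a sum of independent exponentials with means $\bar s_j^{-2}$. Equations (1) and (B1) give

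$$
\mathcal L\nu^-\le\mathcal L\mu\le\mathcal L\nu^+,\qquad
(\mathcal L\nu^+-\mathcal L\nu^-)(\tau)=\bar\rho\,\Pr(\bar T\le\tau).
$$

If $\gamma>0$, then $\mathcal L\nu^+=\mathcal L\mu$ on $(0,\gamma)$. Analyticity would force $\nu^+=\mu$, a contradiction. Thus $\gamma=0$. In particular, $(s_j^{-2})_j\to(\bar s_j^{-2})_j$ in $\ell^1$, and for $w>0$,

$$
\int_0^\infty e^{-w^2\tau}(\mathcal L\nu^+-\mathcal L\nu^-)(\tau)\,d\tau=\frac{\bar\rho}{w^2Q(w)}. \tag{B3}
$$

### B.3 The limits agree with $\mu$ on a frequency band

Define $a\in[0,\infty]$ by $2a=\limsup_{w\to+\infty}w^{-1}\log Q(w)$. We show that $a<\infty$ and $\nu^\pm\in\mathcal K_a$.

Let $\lambda$ be either $\nu^+-\mu$ or $\mu-\nu^-$, and put

$$
\Phi(w)=\int(s^2+w^2)^{-m-1}\,d\lambda(s).
$$

For $\Re w\ge1$, we have $|s^2+w^2|\ge\max\{1,s\}$. By (B2), $\Phi$ is bounded and analytic on that half-plane.

The function $\mathcal L\lambda$ is nonnegative, is not identically zero, and is at most $\mathcal L\nu^+-\mathcal L\nu^-$. Using $\tau^m/m!\le e^\tau$ and (B3), we obtain, for real $w\ge1$,

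$$
0<\Phi(w+1)=\int_0^\infty\frac{\tau^m}{m!}e^{-(w+1)^2\tau}\mathcal L\lambda(\tau)\,d\tau\le\frac{\bar\rho}{Q(w)}. \tag{B4}
$$

We use the following form of the Ahlfors–Heins theorem (Ahlfors and Heins, 1949; Boas, 1954, Chapters 6–7). If $\Phi\not\equiv0$ is bounded and analytic on a right half-plane, there is a finite $\omega\ge0$ such that $|\Phi(w)|\le Ke^{-\omega\Re w}$. Moreover, $w^{-1}\log|\Phi(w)|\to-\omega$ along the positive axis, outside a set of finite logarithmic measure.

Choose $w_i\to\infty$ attaining the upper limit that defines $a$. For any $\eta>0$ and all large $i$, the interval $[w_i+1,(1+\eta)w_i]$ contains a point outside the exceptional set. Since $Q$ is nondecreasing on the positive axis, (B4) gives $\omega\ge2a/(1+\eta)$. Hence $2a\le\omega<\infty$.

Now let $\phi$ be an even Schwartz function with spectrum in $[-2b,2b]$, where $b<a$. The operation $\phi\mapsto\int_s^\infty2x\phi(x)\,dx$ preserves these properties. Applying it $m$ times gives a function $\phi_m$ with $\phi=(-\partial/\partial(s^2))^m\phi_m$. Cauchy's formula in a strip, together with evenness, gives

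$$
\phi_m(s)=\frac1{2\pi i}\int_{\Re w=v}\frac{2w\,\phi_m(iw)}{s^2+w^2}\,dw\qquad(v\ge1).
$$

Differentiate $m$ times in $s^2$ and integrate against $\lambda$:

$$
\int\phi\,d\lambda=\frac{m!}{2\pi i}\int_{\Re w=v}2w\,\phi_m(iw)\Phi(w)\,dw.
$$

The Paley–Wiener bound $|\phi_m(iw)|\le K|w|^{-3}e^{2b\Re w}$ shows that the right side is $O(e^{(2b-\omega)v})$. Letting $v\to\infty$ gives $\int\phi\,d\lambda=0$. Thus $\nu^\pm\in\mathcal K_a$.

### B.4 The limits are extremal

With $t=D^{-2}$ and $\Pi^\pm$ from (A1), define the degree-$n$ polynomials

$$
M_n^\pm(p)=\frac t{p+t}\Big(1-\frac{\Pi^\pm(p)}{\Pi^\pm(-t)}\Big).
$$

Since $\Pi^+(-t)<0<\Pi^-(-t)$, we have $M_n^-\le t/(p+t)\le M_n^+$ on $[0,1]$. Equality holds on the supports of $F^-$ and $F^+$, respectively. By (A2),

$$
\int(M_n^+-M_n^-)\,dF=\rho\prod_j(1+s_j^{-2})^{-1}.
$$

Let $Z_+(s)$ and $Z_-(s)$ be the products of $1-s^2/\bar s_j^2$ over even and odd $j\ge1$, respectively. By the $\ell^1$ convergence in B.2, $M_n^\pm(s^2/D^2)$ converges locally uniformly to the entire functions

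$$
M^+(s)=\frac{1+s^2Z_+(s)^2/Z_+(i)^2}{1+s^2},\qquad
M^-(s)=\frac{1-Z_-(s)^2/Z_-(i)^2}{1+s^2}.
$$

The ordering of the nodes gives $|Z_\pm(s)|^2\le(1+\kappa|s|^2)Q(|s|)$ for complex $s$. Hence $M^\pm$ have type at most $2a$. Fatou's lemma gives

$$
\int(M^+-M^-)\,d\mu\le\bar\rho/Q(1).
$$

Thus $M^+-M^-\in\mathcal E_a$. Since $M^-\le(1+s^2)^{-1}\le M^+$ on $\mathbb R$, both $M^+$ and $M^-$ are polynomially bounded there.

Fix $b>a$. By Lemma 1(i), as $x\downarrow0$,

$$
\begin{aligned}
\int_x^\infty e^{-\tau}(\mathcal L\sigma_b^+-\mathcal L\sigma_b^-)\,d\tau
&=\int\frac{e^{-x(1+s^2)}}{1+s^2}\,d(\sigma_b^+-\sigma_b^-)\\
&\le\int e^{-x(1+s^2)}\big(M^+d\sigma_b^+-M^-d\sigma_b^-\big)\\
&\le\bar\rho/Q(1)+o(1).
\end{aligned}
$$

Combining this with (B3) yields

$$
\int_0^\infty e^{-\tau}(\mathcal L\sigma_b^+-\mathcal L\sigma_b^-)\,d\tau
\le\int_0^\infty e^{-\tau}(\mathcal L\nu^+-\mathcal L\nu^-)\,d\tau. \tag{B5}
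$$

The left integrand is nonnegative. It tends to infinity as $b\downarrow0$, because $\sigma_b^+$ has mass $\rho_\alpha b^{-2\alpha}$ at zero while $\mathcal L\sigma_b^-(\tau)\to0$. Hence $a>0$, and Fatou's lemma extends (B5) to $b=a$.

On the other hand, Lemma 1(ii) gives

$$
\mathcal L\sigma_a^-\le\mathcal L\nu^-\le\mathcal L\nu^+\le\mathcal L\sigma_a^+.
$$

Together with (B5), this forces $\nu^\pm=\sigma_a^\pm$.

It remains to find $a$. Regard (B3) as an identity in $z=w^2$, and split the integral at $\tau=1$. The first part is entire in $z$. The second is

$$
\int\frac{e^{-(z+s^2)}}{z+s^2}\,d(\sigma_a^+-\sigma_a^-)(s).
$$

Comparing poles shows that the finite $\bar s_j$ are exactly the positive zeros of $J_{\alpha-1}(as)J_\alpha(as)$, each occurring once. By Rayleigh's identity, the inverse squares of the positive zeros of $J_\nu$ sum to $1/(4(\nu+1))$. Therefore $\kappa=\sum_j\bar s_j^{-2}=a^2\kappa$, and $a=1$.

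Letting $\tau\to\infty$ in the width identity of B.2 gives $\bar\rho=\rho_\alpha$. Every subsequence has the same limits, so the full sequence converges.

### B.5 Uniformity and a reference law

Equation (B1) now proves (4) when $k/D^2\to\tau\in(0,\infty)$. Passing to the limit in $(U_k-L_k)/U_k\le ek/H$ shows that $\ell_\alpha(\tau),u_\alpha(\tau)\to1$ as $\tau\downarrow0$. The same inequality then proves (4) when $k/D^2\to0$.

Suppose that $k/D^2\to\infty$. For each fixed $\tau$, eventually $\rho\le U_k\le U_{\lfloor\tau D^2\rfloor}$. Hence $U_k\sim C\rho_\alpha D^{-2\alpha}$. With $k_0=\lfloor D^2\rfloor$, the bound $\xi_1\ge1/H$ gives

$$
L_k\le L_{k_0}e^{-(k-k_0)/H}=o(R_F(k)).
$$

This proves (4) in the remaining case. Uniformity follows by taking subsequences.

By (1), $U_k/L_k$ is nondecreasing in $k$, so $u_\alpha/\ell_\alpha$ is nondecreasing. If it equaled one at some $\tau>0$, analyticity would give $\sigma^+=\sigma^-$. Thus $\ell_\alpha<u_\alpha$.

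Finally, let $F_0(dp)=\alpha p^{\alpha-1}dp$, and consider its principal representations at depth $r$. The interior atoms of each are the zeros of a Jacobi polynomial

$$
{}_2F_1(-j,\ j+a'+b'+1;\ a'+1;\ p).
$$

Here $j=r/2+O(1)$ is the number of interior atoms. The parameter $a'$ equals $\alpha$ for $F_0^+$ and $\alpha-1$ for $F_0^-$. The parameter $b'$ is $1$ if there is an atom at one, and $0$ otherwise. The linear coefficient shows that the reciprocal zeros sum to $j(j+a'+b'+1)/(a'+1)$. Consequently, $F_0$ has $H\sim\kappa r^2$ and $D\sim r$. ∎

## Appendix C. Proof of the finite-sample theorem

We have $\Lambda(t)=\sup_{y\ge0}(ty-\log\cosh y)$, which we use to set $\Lambda(t)=\infty$ for $t>1$. The function $\Lambda$ is convex, with $\Lambda(0)=0$. On $[0,1]$ it satisfies $t^2/2\le\Lambda(t)\le t^2\log2$. In parts (b) and (c), it follows that

$$
Y\to\infty,\qquad nY/\log4\le d^2\le nY. \tag{C1}
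$$

### C.1 Two bounds with the same exponent

Write $\|P\|_\infty$ for the supremum norm on $[0,1]$, and $\|\lambda\|$ for the total variation norm of a signed measure.

**Lemma 2.** *(i) If $P=\sum_cg_c\mathsf B_{n,c}$ has degree at most $r\le n$, then*

$$
|g_c|\le e\sqrt{1+c}\;e^{n\Lambda(r/n)}\|P\|_\infty .
$$

*(ii) If a signed measure $\lambda$ on $[0,1]$ annihilates all polynomials of degree at most $r$, then*

$$
\sum_c\Big|\int\mathsf B_{n,c}\,d\lambda\Big|\le3e^{-n\Lambda(r/n)}\|\lambda\| .
$$

*Proof.* For complex $p=(1-\cos\theta)/2$, put $y=|\Im\theta|$. Then $|p|+|1-p|=\cosh y$. Bernstein's growth inequality gives

$$
|P(p)|\le e^{ry}\|P\|_\infty\le e^{n\Lambda(r/n)}(|p|+|1-p|)^n\|P\|_\infty.
$$

Substituting $p=z/(1+z)$ yields

$$
\Big|\sum_cg_c\binom ncz^c\Big|\le e^{n\Lambda(r/n)}(1+|z|)^n\|P\|_\infty.
$$

For $0<c<n$, Cauchy's estimate on $|z|=c/(n-c)$ gives $|g_c|\le e^{n\Lambda(r/n)}\|P\|_\infty/\mathsf B_{n,c}(c/n)$. The sequence $x_j=j^je^{-j}/j!$ decreases, so

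$$
\mathsf B_{n,c}(c/n)=x_cx_{n-c}/x_n\ge x_c\ge1/(e\sqrt c).
$$

Also $g_0=P(0)$ and $g_n=P(1)$. This proves (i).

For (ii), we use Akhiezer's approximation theorem (Achieser, 1956). A $2\pi$-periodic function that is real on $\mathbb R$, and analytic and bounded by one in $|\Im\theta|<y$, lies within $(8/\pi)e^{-(r+1)y}$ of a trigonometric polynomial of degree at most $r$.

For any choice of signs, $\sum_c\pm\mathsf B_{n,c}(p)$ is even in $\theta$ and bounded by $\cosh^ny$ in that strip. It therefore lies within $3e^{-ry}\cosh^ny$ of a polynomial in $p$ of degree at most $r$. Integrate against $\lambda$, and optimize over $y$ and the signs. ∎

### C.2 Coverage and the outer bound

The Bernoulli Kullback–Leibler divergence between $\hat q_c$ and $q_c(F)$ is at least $(\sqrt{\hat q_c}-\sqrt{q_c(F)})^2$. By Chernoff's bound, $F$ violates the $c$th constraint in (5) with probability at most $2e^{-\beta_c}$. These probabilities sum to at most $\delta$. The constraints depend only on the count law, so (a) follows.

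Now assume (T). Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$
q_c(F)\le e\,\mathbb Ee^{-X_1/(1+c)}\le e\int e^{-np/(2+2c)}dF\le K\Big(\frac{1+c}n\Big)^\alpha.
$$

Whenever $F$ and $G$ both satisfy the constraints in (5), it follows that

$$
|q_c(G)-q_c(F)|\le4\sqrt{\frac{\beta_cq_c(F)}N}+\frac{4\beta_c}N
\le Kn^{-\alpha}e^{-Y/2}(1+c)^{\alpha+1}. \tag{C2}
$$

The rest of the proof of (b) is deterministic.

**Lemma 3.** *Let $G=G_n$ satisfy (C2), and let $\sqrt n\le h\le d$. Then $G^{[h]}$ is tame, and all its subsequential limits belong to $\mathcal K_1$.*

*Proof.* Let $\phi$ be even, with spectrum in $[-2b,2b]$ for some $b<1$. Suppose that $\phi$ and all its derivatives are $O((1+|s|)^{-2m-2})$. Define

$$
P(\sin^2\vartheta)=\sum_{j\in\mathbb Z}\phi\big(h(\vartheta+\pi j)\big).
$$

By Poisson summation, $P$ is a polynomial of degree at most $bh$. It satisfies $|P(p)|\le K(1+h\sqrt p)^{-2m-2}$. Write $P=\sum_cg_c\mathsf B_{n,c}$.

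The operator $\mathcal A=np+p(1-p)\partial_p$ satisfies $\mathcal A\mathsf B_{n,c}=c\,\mathsf B_{n,c}$ and raises degree by at most one. In the variable $s=h(\vartheta+\pi j)$, it is

$$
\mathcal A=n\sin^2(s/h)+\tfrac h4\sin(2s/h)\,\partial_s.
$$

Since $n\le h^2$, its coefficients and their derivatives are $O(1+s^2)$, uniformly in $n$. Thus $|(1+\mathcal A)^m\phi(s)|\le K(1+|s|)^{-2}$. Summing over $j$ gives $\|(1+\mathcal A)^mP\|_\infty\le K$.

Put $b'=(1+b)/2$. For large $n$, the polynomial $(1+\mathcal A)^mP$ has degree at most $b'd$. Its Bernstein coefficients are $(1+c)^mg_c$. Lemma 2(i) and convexity of $\Lambda$ give

$$
|g_c|\le K(1+c)^{1/2-m}e^{b'Y/2}.
$$

Combining this with (C2) and (C1), we obtain

$$
\Big|\int P\,d(G-F)\Big|\le Kn^{-\alpha}e^{-(1-b')Y/2}=o(d^{-2\alpha})=o(h^{-2\alpha}). \tag{C3}
$$

First take $\phi$ to be the convolution of $(1+s^2)^{-m-1}$ with a nonzero, nonnegative, even Schwartz function of small spectrum. Then $P(p)$ is bounded above and below by positive multiples of $(1+h\sqrt p)^{-2m-2}$. Since $\int P\,dF\le Kh^{-2\alpha}$, (C3) gives $\int(1+s)^{-2m-2}dG^{[h]}\le K$. This proves tameness.

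Next let $\phi$ be any even Schwartz function with spectrum in $(-2,2)$. Then $P(s^2/h^2)\to\phi(s)$ locally uniformly. On $[0,h]$, it decays faster than every power of $1+s$, uniformly in $h$. By (C3), every limit of $G^{[h]}$ agrees with $\mu$ on $\phi$. ∎

To prove (b), it suffices to consider a sequence $G_n$ satisfying (C2) along which $k/d^2$ converges in $[0,\infty]$.

- If the limit is positive and finite, take $h=d$ and apply Lemma 3, Lemma 1(ii) and (B1).
- If the limit is zero, take $h=\sqrt{k/\tau}$ for a fixed $\tau\in(0,1)$. Every limit point of $R_G(k)/R_F(k)$ lies in $[\ell_\alpha(\tau),u_\alpha(\tau)]$. Let $\tau\downarrow0$.
- If the limit is infinite, the lower endpoint of $\mathcal J(\varepsilon)$ is eventually negative. For the upper endpoint, apply the first case to $R_G(\lfloor\tau d^2\rfloor)\ge R_G(k)$ and let $\tau\to\infty$.

The last case gives

$$
R_G(k)\le(1+o(1))C\rho_\alpha d^{-2\alpha}=(1+o(1))R_F(k)\,u_\alpha(k/d^2). \tag{C4}
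$$

In each case $R_G(k)\in\mathcal J(\varepsilon)$ eventually, which proves (b). ∎

### C.3 Indistinguishable laws at both endpoints

If $k/d^2\to0$, then $\mathcal J(-\varepsilon)$ is eventually empty. By taking subsequences, we may therefore assume that $k/d^2$ is bounded away from zero. In particular, $n/k\to0$.

**Construction.** Fix $\eta\in(0,1)$ and put $r=\lceil(1+2\eta)d\rceil$. Let $F_0^\pm$ be the depth-$r$ principal representations of $F_0(dp)=\alpha p^{\alpha-1}dp$. With $l=\lceil\sqrt n\rceil$, define

$$
\psi(\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^{2m},\qquad \lambda^\pm=\psi\cdot(F_0^\pm-F_0).
$$

The polynomial $\psi$ has degree $m(l-1)=o(d)$. It satisfies $\psi(0)=1$ and $0\le\psi(p)\le\min\{1,(np)^{-m}\}$. Hence $\lambda^\pm$ annihilates polynomials of degree at most $r'=r-m(l-1)$.

By (B2) and B.5, $F_0^\pm([0,x])\le Kx^\alpha$ for $x\ge1/n$. Summing over dyadic intervals gives

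$$
\|\lambda^\pm\|\le Kn^{-\alpha}. \tag{C5}
$$

By (D), choose $p_0\in(0,1)$ such that $f(p)\ge(1-\eta)C\alpha p^{\alpha-1}$ on $(0,p_0]$. Define an integer $n_1$ and a positive measure $\zeta$ as follows.

- If (P) holds, take $n_1=\lceil n/\sqrt Y\rceil$ and $\zeta=0$.
- Otherwise $\log N=o(n)$. Take $n_1=\lceil n/\sqrt Y+\sqrt{n\log N}\rceil$, and let $\zeta$ be the restriction of $C(1-p)^{n_1}F_0$ to $(p_0,1]$.

In both cases $n_1\to\infty$, $n_1=o(n)$ and $\|\zeta\|=o(1/N)$. For large $n$,

$$
F+\zeta\ \ge\ (1-\eta)C(1-p)^{n_1}F_0. \tag{C6}
$$

Therefore

$$
\widetilde G^\pm=F+\zeta+(1-\eta)C(1-p)^{n_1}\lambda^\pm
$$

are positive measures of total mass $1+o(1)$. Let $G^\pm$ be their normalizations.

**Distance between count laws.** Extend $q_c$ and $R$ linearly to finite measures, and write

$$
\mathrm{Hel}(G,G')^2=\sum_c\big(\sqrt{q_c(G)}-\sqrt{q_c(G')}\big)^2.
$$

Put $n'=n+n_1$. For $0\le c\le n$,

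$$
(1-p)^{n_1}\mathsf B_{n,c}=\pi_c\mathsf B_{n',c},\qquad \pi_c=\binom nc\Big/\binom{n'}c\le(n/n')^c.
$$

In particular, $\max_c(1+c)\pi_c\le Kn/n_1\le K\sqrt Y$. A beta integral gives

$$
\int\mathsf B_{n',c}\,dF_0=\frac{\alpha\,\Gamma(c+\alpha)\,n'!}{c!\,\Gamma(n'+\alpha+1)}\ge\frac{n^{-\alpha}}{K(1+c)}.
$$

Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, with the denominator bounded below by (C6). Lemma 2(ii) and (C5) then give

$$
\begin{aligned}
\mathrm{Hel}(\widetilde G^\pm,F+\zeta)^2
&\le Kn^\alpha\sum_{c=0}^n(1+c)\pi_c\Big(\int\mathsf B_{n',c}\,d\lambda^\pm\Big)^2\\
&\le Kn^{-\alpha}\sqrt Y\,e^{-2n'\Lambda(r'/n')}.
\end{aligned} \tag{C7}
$$

Eventually $r'/n'\ge(1+\eta)d/n$. If $d=n$, the right side of (C7) is zero. If $d<n$, then $e^Y=N/n^\alpha$, and convexity gives $2n'\Lambda(r'/n')\ge(1+\eta)Y$. The right side is then at most $K\sqrt Ye^{-\eta Y}/N=o(1/N)$.

Also $\mathrm{Hel}(F+\zeta,F)^2\le\|\zeta\|=o(1/N)$. Normalizing a vector at most doubles its Euclidean distance from a unit vector. Hence $\mathrm{Hel}(G^\pm,F)^2=o(1/N)$. The laws of the $N$ counts under $G^\pm$ and under $F$ are therefore at total variation distance $o(1)$.

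It follows that every honest interval, randomized or not, contains both $R_{G^-}(k)$ and $R_{G^+}(k)$ with $F$-probability at least $1-2\delta-o(1)$.

**The two failure probabilities.** Markov's polynomial inequality gives $0\le1-(1-p)^{n_1}\psi(p)\le Knp$. Also $p(1-p)^{\lceil k/2\rceil}\le2/k$. Removing the factor $(1-p)^{n_1}\psi$ from the perturbation therefore changes $R_{\widetilde G^\pm}(k)$ by at most

$$
K\frac nk\,\big(R_{F_0^\pm}+R_{F_0}\big)(\lfloor k/2\rfloor).
$$

For the lower sign this is $o(k^{-\alpha})$, because $R_{F_0^-}\le R_{F_0}$. For the upper sign it is $o(R_{F_0^+}(k))$, because (1) gives

$$
R_{F_0^+}(\lfloor k/2\rfloor)\le R_{F_0}(\lfloor k/2\rfloor)+F_0^+(\{0\})\le KR_{F_0^+}(k).
$$

The contribution of $\zeta$ is at most $C(1-p_0)^k=o(k^{-\alpha})$.

Now $R_F(k)\sim CR_{F_0}(k)$. Applying (4) to $F_0$, for which $D\sim r$ by B.5, gives

$$
\frac{R_{G^-}(k)}{R_F(k)}=\eta+(1-\eta)\ell_\alpha(k/r^2)+o(1),
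$$

$$
\frac{R_{G^+}(k)}{R_F(k)}=(1+o(1))\big\{\eta+(1-\eta)u_\alpha(k/r^2)\big\}.
$$

By their behavior at zero and infinity, $\ell_\alpha$ and $\log u_\alpha$ are uniformly continuous functions of $\log\tau$. Since $r/d\to1+2\eta$, a sufficiently small $\eta$ makes $[R_{G^-}(k),R_{G^+}(k)]$ contain $\mathcal J(-\varepsilon)$ for all large $n$. This proves (c). ∎

**The last assertion of Theorem 2.** Assume (T), (D) and (P), and take $N=5^n$, so that $d=n$ eventually. The law $F^+$ has the same count law as $F$. Thus (C4), with $k=n^3$, gives

$$
\limsup n^{2\alpha}\rho\le C\rho_\alpha.
$$

In the construction above, $\zeta=0$ and (C7) vanishes. Hence $G^+$ also has the same count law as $F$, and

$$
\rho\ge G^+(\{0\})\sim(1-\eta)C\rho_\alpha r^{-2\alpha}.
$$

Letting $\eta\downarrow0$ gives $\rho\sim C\rho_\alpha n^{-2\alpha}$. Comparing with $\rho\sim C\rho_\alpha D^{-2\alpha}$ proves $D\sim n$. ∎
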